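# Expectation Propagation is within $d\log d$ of a smoothed Newton step, and in general no closer

Claude

*Autonomous unpublished manuscript*

## Abstract

Dehaene (2016) rewrote the update of Expectation Propagation (EP) so that it resembles a Newton step, and interpreted it as descent on an energy landscape convolved with a smoothing kernel. The gradient in that formula is an average of gradients, but the curvature is not written as an average of Hessians. We ask whether a kernel that produces both actually exists.

In one dimension it always does, and two points suffice. In higher dimensions it need not, and we find the exact order of the discrepancy. For log-concave factors on $\mathbb R^d$, the worst-case KL divergence from the EP update to the closest smoothed Newton step is of order $d\log d$. If the hybrid has condition number at most $\kappa\ge2$, it is of order $d\log\min(d,\kappa)$. A softmax likelihood gives the lower bound. As a by-product, every smooth isotropic log-concave density $e^{-V}$ in dimension $d\ge2$ has a point where $\Delta V\le Cd\log d$, and the logarithm cannot be removed.

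---

We study one EP update (Minka, 2001). Its inputs are a factor $e^{-\phi}$, with $\phi$ convex and $C^2$ on $\mathbb R^d$, and a nondegenerate Gaussian cavity $q_-$, which is the product of the approximations of the other factors. EP forms the hybrid density

$$h(\theta)=e^{-V(\theta)}\propto e^{-\phi(\theta)}q_-(\theta)$$

and returns the Gaussian $q_{\rm EP}$ with the same mean $\mu$ and covariance $\Sigma$ as $h$.

We first define what it means to take a Newton step on a smoothed landscape. We then compare such steps with EP, beginning in one dimension. The main text gives the results and the ideas behind them, and the appendix gives formal statements and proofs. The letters $c$ and $C$ denote positive universal constants.

## 1 Smoothed Newton steps

Dehaene (2016) proved that EP replaces $\phi$ by the quadratic whose gradient at $\mu$ and whose Hessian are

$$E_h[\nabla\phi]\qquad\text{and}\qquad \Sigma^{-1}E_h\big[(\theta-\mu)\nabla\phi^T\big].\tag{1}$$

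For a Gaussian weight, the second expression equals the average of $\nabla^2\phi$. This is why Gaussian Variational Bayes is a true smoothing method (Opper and Archambeau, 2009). The hybrid is not Gaussian, but EP might still be a smoothing by some other kernel.

Let a *kernel* be any probability measure $k$ for which the following averages exist:

$$m_k=\int\theta\,dk,\qquad g_k=\int\nabla V\,dk,\qquad H_k=\int\nabla^2V\,dk .$$

The smoothed landscape is $\theta\mapsto\int\phi(\theta+x-m_k)\,k(dx)$. We expand it to second order at $m_k$ and combine the result with the cavity. Smoothing changes a quadratic only by a constant, so we obtain

$$q_k(\theta)\propto\exp\Big(-g_k\cdot(\theta-m_k)-\tfrac12(\theta-m_k)^TH_k(\theta-m_k)\Big).\tag{2}$$

A point mass gives Newton's method, and a Gaussian kernel gives the Variational Bayes step. We define the *smoothing gap* of the hybrid by

$$G(V)=\inf_k\,KL(q_{\rm EP},q_k).$$

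The kernel may depend on the problem in any way. Since $KL(q_{\rm EP},q_k)=KL(h,q_k)-KL(h,q_{\rm EP})$, the gap is what the best smoothing loses on the objective that EP minimizes.

We say that the hybrid has condition number at most $\kappa$ if $Q\preceq\nabla^2V\preceq\kappa Q$ everywhere, for some fixed $Q\succ0$. The value $\kappa=\infty$ imposes no restriction.

Earlier comparisons of EP with Newton's method assume strong log-concavity and bounds on higher derivatives, and are informative when the hybrid is nearly Gaussian (Dehaene and Barthelmé, 2015, 2018). Outside that regime, the Cramér–Rao inequality and the inequality of Brascamp and Lieb (1976) give

$$Q\preceq\Sigma^{-1}\preceq E_h[\nabla^2V]\preceq\kappa Q.\tag{3}$$

Taking $k=h$ then yields $G(V)\le d\kappa/2$. We know of no earlier bound that is uniform in $\kappa$, and of no earlier lower bound.

## 2 In one dimension, EP is exactly a smoothed Newton step

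The hybrid itself can be a poor kernel. Take $V(\theta)=\theta^2/2$ for $\theta>0$ and $\kappa\theta^2/2$ for $\theta<0$, up to normalization. Then $E_h[V'']=\sqrt\kappa$, while the variance stays bounded below. After a slight smoothing at the origin, products of this example show that $k=h$ can lose $cd\sqrt\kappa$.

A different kernel removes the error completely. **When $d=1$, every EP update equals $q_k$ for a kernel supported on at most two points** (Theorem 1). The points are a local maximum and a local minimum of $h/q_{\rm EP}$.

## 3 In higher dimensions, every kernel can fail

Averaging preserves linear inequalities. If the Laplacian $\Delta V$ is large at every point, then $\operatorname{tr}H_k$ is large for every kernel. EP does not have to respect such an inequality.

Consider the energy

$$\frac{2d}{\log d}\,\log\Big(\frac1d\sum_{i=1}^d\cosh\theta_i\Big).$$

It is a tempered softmax likelihood with logits $\pm\theta_i$, in which all classes are observed equally often. After adding a mild confining term, its Laplacian is at least $2d/\log d$ everywhere. Every kernel therefore reports an average curvature of at least $2/\log d$.

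However, the energy varies by only $O(d)$ on a cube of side $\log d$. Under a broad cavity, the hybrid spreads over that scale, and EP reports a curvature of order $1/\log^2d$. The two curvatures differ by a factor of order $\log d$, so the gap is at least of order $d\log d$ (Theorem 2). A separate example shows that the gap can already be positive when $d=2$.

## 4 Some kernel always comes within $d\log d$

The softmax example is the worst possible, up to constants. Our main result is that, **for all $d\ge1$ and $2\le\kappa\le\infty$,**

$$c\,d\log\min(d,\kappa)\;\le\;\sup_V G(V)\;\le\;C\,d\log\min(d,\kappa),\tag{4}$$

where the supremum is over hybrids on $\mathbb R^d$ with condition number at most $\kappa$.

For $d\ge2$, the upper bound (Theorem 3) uses a compactly supported kernel that is symmetric about $\mu$. The expansion point is therefore the same as in (1).

The construction starts from a truncated Gaussian that fits inside a level set of the energy. This kernel sees little total curvature, but it may see almost none in some direction. For each direction, we show how to collect curvature along it at a bounded cost. A convexity argument then mixes these kernels so as to control the mean and the covariance of $q_k$ together.

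The only deep input is the variance inequality of Letwin (2026); see also Chen and Klartag (2026). It tells us how wide the truncated Gaussian can be.

## 5 Why this matters

### 5.1 Curvature and covariance

Suppose that $h$ is isotropic, meaning that $\mu=0$ and $\Sigma=I$, and ask how curved $V$ can be at all points at once. By the Brascamp–Lieb inequality, the smallest eigenvalue of $\nabla^2V$ cannot stay above a constant larger than one. The same holds for the geometric mean of the eigenvalues, by the recent inequality $E_h\log\det\nabla^2V\le0$ (*The Entropy of the Score for Log-Concave Measures*, 2027).

Smoothing is governed by the arithmetic mean, which behaves differently. Our proofs show that, for $d\ge2$,

$$c\log d\;\le\;\sup_{h\ \rm isotropic}\ \inf_\theta\ \frac{\Delta V(\theta)}{d}\;\le\;C\log d .\tag{5}$$

By contrast, the related reverse Faber–Krahn inequality for convex bodies needs no logarithm (Colbrook and Stepaniants, 2026).

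### 5.2 When the smoothing picture can be trusted

Suppose that a factor depends on $\theta$ only through $r$ linear forms. Both EP and (2) then leave the cavity's conditional law given those forms unchanged, so (4) applies with $r$ in place of $d$. For generalized linear models with a scalar predictor, $r=1$ and the smoothing picture is exact. For multivariate factors it is approximate, with a worst-case loss of order $\log r$ per dimension.

The discrepancy persists at convergence. If the target is one factor times a Gaussian prior, then $q_{\rm EP}$ is the EP fixed point.

There are two limits to these results. First, we have not optimized the constants, and the one in the lower bound is very small. Second, KL divergence sums over directions, and a single direction can be much worse than average. Theorem 4 gives a hybrid for which every kernel overstates the precision in one direction by a factor $c\sqrt d$. Theorem 3 bounds the factor in the worst direction by $Cd\log d$. We do not know its exact order.

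---

# Appendix

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix. The vector $Z$ is standard Gaussian. The gap and the condition number are invariant under invertible affine changes of variable, because the kernel can be transported with the hybrid. Theorems 1, 2 and 3 together give (4).

## A The one-dimensional case

**Theorem 1 (A two-point kernel).** *If $d=1$, there is a kernel $k$ supported on at most two points with $q_k=q_{\rm EP}$.*

The proof uses the classical count of sign changes for densities with equal moments. It needs only that $V$ is $C^2$ and that $h$ has finite variance.

*Proof.* Let $u=\log(q_{\rm EP}/h)$. Up to a constant, $u=V-(\theta-\mu)^2/(2\Sigma)$. By (2), it suffices to find $k$ with

$$\int u'\,dk=\int u''\,dk=0.$$

If $h=q_{\rm EP}$, any point mass works.

Otherwise, $q_{\rm EP}-h$ is a nonzero continuous function orthogonal to all polynomials of degree at most two. It must change sign at least three times. Indeed, with fewer sign changes, its product with some nonzero polynomial of degree at most two would be nonnegative and have positive integral.

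Thus $u$ takes alternating signs at four ordered points, so it has a local minimum $a$ and a local maximum $b$. We have $u'(a)=u'(b)=0$ and $u''(a)\ge0\ge u''(b)$. A suitable mixture of $\delta_a$ and $\delta_b$ satisfies both conditions. ∎

## B The lower bound

**Theorem 2 (No kernel is closer).** *For $d\ge2$ and $2\le\kappa\le\infty$, some hybrid on $\mathbb R^d$ with condition number at most $\kappa$ has $G(V)\ge c\,d\log\min(d,\kappa)$.*

### B.1 A pointwise obstruction

Say that a hybrid on $\mathbb R^d$ has *excess* $t$ if $\operatorname{tr}(\Sigma\nabla^2V(\theta))\ge td$ for every $\theta$. Then $t_k=\operatorname{tr}(\Sigma H_k)/d$ is at least $t$ for every kernel. Drop the mean term in the Gaussian KL divergence and apply the arithmetic–geometric mean inequality. For $t\ge1$, this gives

$$KL(q_{\rm EP},q_k)\ge\tfrac12\big[\operatorname{tr}(\Sigma H_k)-d-\log\det(\Sigma H_k)\big]\ge\tfrac d2(t_k-1-\log t_k)\ge\tfrac d2(t-1-\log t).\tag{6}$$

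### B.2 The softmax example

Work on $\mathbb R^n$ with $n\ge2$, and set $p=\frac12\log n$. Let $w$ be the even function with

$$w(0)=w'(0)=0,\qquad w''(x)=\min\big(n^{-1}\sinh^2x,\ n\big).$$

Take the cavity $\mathcal N(0,p^2I)$ and the factor energy

$$\phi(\theta)=\frac np\log\Big(\frac1n\sum_i\cosh\theta_i\Big)+\frac1p\sum_iw(\theta_i).$$

The Hessian of the logarithm is the covariance of a random vector with values in $\{\pm e_i\}$, so it lies between $0$ and $I$. Hence $0\preceq\nabla^2\phi\preceq(2n/p)I$, and the condition number is at most $1+2np\le n^2$.

Put $S=\sum_j\cosh\theta_j$. Since $S\ge n$ and $S\ge|\sinh\theta_i|$, we have $n\sinh^2\theta_i/S^2\le w''(\theta_i)$. Therefore

$$\Delta\phi=\frac1p\Big(n-\sum_i\frac{n\sinh^2\theta_i}{S^2}+\sum_iw''(\theta_i)\Big)\ge\frac np .$$

The energy $\phi+|\theta|^2/(2p^2)$ is nonnegative everywhere. On $[-p,p]$ we have $w\le e^{2p}/(16n)=1/16$. So on the cube $[-p,p]^n$ the energy is at most

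$$n+\frac n{16p}+\frac n2\le2n.$$

The normalizing constant is thus at least $(2pe^{-2})^n$, and $h\le(2pe^{-2})^{-n}$ everywhere. In particular, the entropy of $h$ is at least $n\log(2pe^{-2})$.

By symmetry, $\Sigma=sI$ for some $s>0$. Gaussians maximize entropy at fixed covariance, so $2\pi es\ge4p^2e^{-4}$. This hybrid therefore has excess

$$\frac sp\ge\frac{\log n}{\pi e^5}.\tag{7}$$

### B.3 A planar example

We also need a hybrid on $\mathbb R^2$ with condition number at most $2$ and excess larger than one.

Choose a smooth cutoff $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Choose a smooth convex function $\omega$ that vanishes on $[0,1]$ and has $\omega''=1$ on $[2,\infty)$. Put

$$u(\theta)=\delta\big[\chi(|\theta|)(\theta_1^3-3\theta_1\theta_2^2)+L\,\omega(|\theta|)\big].$$

The cubic is harmonic, so $\Delta u\ge0$ everywhere once $L$ is large. The Hessian of $u$ is bounded, so we can then fix $\delta>0$ with $-\frac13I\preceq\nabla^2u\preceq\frac13I$.

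For $R\ge1$, let $v(\theta)=R^2u(\theta/R)$, and let $V=|\theta|^2/2+v$ up to normalization. This is a hybrid with cavity precision $\frac23I$ and a convex factor energy. Its condition number is at most $2$, and $\Delta V\ge2$. It is invariant under rotation by $2\pi/3$, so $\mu=0$ and $\Sigma=sI$. Its excess is $s$.

Two Gaussian integrations by parts give

$$2(s-1)\,E\,e^{-v(Z)}=E\big[(|Z|^2-2)e^{-v(Z)}\big]=E\big[(|\nabla v|^2-\Delta v)(Z)\,e^{-v(Z)}\big].$$

We have $|v|\le|\theta|^2/6$ everywhere. On $|\theta|\le R$, we also have $\Delta v=0$ and $|\nabla v|^2=9\delta^2|\theta|^4/R^2$. The gradient term is therefore at least $c\delta^2/R^2$. The Laplacian term is at most

$$\frac23\cdot\frac1{2\pi}\int_{|\theta|>R}e^{-|\theta|^2/3}\,d\theta=e^{-R^2/3}.$$

Fixing $R$ large gives $s>1$.

### B.4 Proof of Theorem 2

Suppose an example in dimension $n\le d$ has excess $t\ge1$. Take $\lfloor d/n\rfloor$ independent copies, and make the remaining coordinates standard Gaussian. The condition number does not increase. The copies occupy at least half of the coordinates, so the product has excess $(1+t)/2$.

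Let $m=\min(d,\kappa)$. If $m$ exceeds a large universal constant, use the softmax example with $n=\lfloor\sqrt m\rfloor$. Then (6) and (7) give $G\ge cd\log m$. Otherwise use the planar example. It gives $G\ge cd$, which suffices because $\log m$ is bounded. ∎

## C The upper bound

**Theorem 3 (A kernel that is close).** *Let $d\ge2$ and $2\le\kappa\le\infty$. For every hybrid with condition number at most $\kappa$, there is a compactly supported kernel $k$, symmetric about $\mu$, with*

$$KL(q_{\rm EP},q_k)\le C\,d\log\min(d,\kappa).$$

Throughout this section we take $\mu=0$ and $\Sigma=I$, and $X$ has density $h$. If $\kappa<\infty$, then (3) gives

$$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I.\tag{8}$$

### C.1 A level set of the energy

Integration by parts gives $E\nabla V(X)=0$ and $E[X\cdot\nabla V(X)]=d$. Jensen's inequality and the convexity bound $V(X)\le V(x)+\nabla V(X)\cdot(X-x)$ then yield

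$$V(0)\le EV(X)\le V(x)+d\qquad\text{for all }x,\tag{9}$$

which recovers an inequality of Fradelizi (1997). Define

$$W(x)=\frac{V(x)+V(-x)-2V(0)}{2d},\qquad K=\{W\le1\}.$$

The function $W$ is even and convex, with $W(0)=0$. The set $K$ is a symmetric convex body. Write $\|\cdot\|$ for the norm with unit ball $K$ and $\|\cdot\|_*$ for the dual norm, and set $M=E\|Z\|$.

We claim that

$$V(z)\le V(0)+3d\quad\text{and}\quad|z|\le8d\qquad\text{for all }z\in K.\tag{10}$$

The first bound follows from $W(z)\le1$ and (9) at $-z$. For the second, take $z\ne0$, $e=z/|z|$ and $\varepsilon=1/(2d)$. The first bound and (9) give $V((1-\varepsilon)x+\varepsilon z)\le V(x)+2$ for all $x$. By a change of variables,

$$1=E(e\cdot X)^2\ge(1-\varepsilon)^d\exp(-2)\,E\big((1-\varepsilon)\,e\cdot X+\varepsilon|z|\big)^2\ge\tfrac12\exp(-2)\,\varepsilon^2|z|^2,$$

which proves the claim.

### C.2 How wide a Gaussian fits in the level set

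We use the following result (Letwin, 2026, Theorem 1.2). *For every isotropic log-concave vector $Y$ and every symmetric matrix $N$,*

$$\operatorname{Var}(Y^TNY)\le8|N|^2.\tag{11}$$

The next lemma follows the comparison method of Eldan and Lehec (2014) and Bizeul and Klartag (2025). Related estimates appear in Bizeul (2026) and in *A quantitative reverse Hargé inequality* (2027). We claim no novelty for the method, and give the proof because we need this form of the remainder.

**Lemma 1.** *Let $X$ be isotropic and log-concave in $\mathbb R^d$. Let $f$ be convex, positively homogeneous of degree one and $\Lambda$-Lipschitz. For every integer $p\ge1$,*

$$Ef(Z)\le14\sqrt p\;Ef(X)+\Lambda\sqrt d\,e^{-p}.$$

*Proof.* By truncating and renormalizing, we may assume that $X$ has compact support. We use the stochastic localization of Eldan (2013). Let

$$h_t(x)\propto h(x)\exp\big(\xi_t\cdot x-\tfrac12x^TP_tx\big)$$

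have mean $a_t$ and covariance $A_t$. Here $\xi_0=0$, $P_0=0$ and, for a standard Brownian motion $B$,

$$d\xi_t=A_t^{-1/2}dB_t+A_t^{-1}a_t\,dt,\qquad dP_t=A_t^{-1}dt .$$

Put $Y=A_t^{-1/2}(x-a_t)$ and $T_i=E_{h_t}[Y_iYY^T]$. Itô's formula gives

$$dh_t=h_t\,Y\cdot dB_t,\qquad da_t=A_t^{1/2}dB_t,\qquad dA_t=\sum_iA_t^{1/2}T_iA_t^{1/2}\,dB_{t,i}-A_t\,dt .$$

For a unit vector $v$, let $N=E_{h_t}[(v\cdot Y)YY^T]$. By (11) and Cauchy–Schwarz,

$$|N|^2=E_{h_t}[(v\cdot Y)\,Y^TNY]\le\sqrt8\,|N|.$$

Since $v^T(\sum_iT_i^2)v=|N|^2$, we get $\sum_iT_i^2\preceq8I$.

In an eigenbasis of $A_t$, with eigenvalues $\lambda_j$, the drift of $\operatorname{tr}A_t^{-p}$ is

$$p\operatorname{tr}A_t^{-p}+\frac p2\sum_{i,j,l}(T_i)_{jl}^2\sum_{m=0}^p\lambda_j^{-m}\lambda_l^{m-p}.$$

The inner sum is at most $\frac{p+1}2(\lambda_j^{-p}+\lambda_l^{-p})$. So the drift is at most $(p+4p(p+1))\operatorname{tr}A_t^{-p}\le9p^2\operatorname{tr}A_t^{-p}$.

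Thus $e^{-9p^2t}\operatorname{tr}A_t^{-p}$ is a nonnegative local supermartingale. In particular, $A_t^{-1}$ stays bounded on bounded time intervals almost surely, and the process does not explode.

Set $t_0=1/(9p)$ and $\lambda=e^{-3}$. Let $\Pi_t$ be the projector onto the eigenspaces of $A_t$ with eigenvalue below $\lambda$. For $t\le t_0$,

$$E|\Pi_t|^2\le\lambda^p\,E\operatorname{tr}A_t^{-p}\le de^{-2p}.$$

Define $F(t,x)=Ef(x+r_tZ)$, where $r_t=\sqrt{\lambda(t_0-t)}$. Its Hessian in $x$ is positive semidefinite and equals $r_t^{-1}E[\nabla f(x+r_tZ)Z^T]$. Bessel's inequality gives $|\nabla^2F|\le\Lambda/r_t$. The drift of $F(t,a_t)$ therefore satisfies

$$\tfrac12\operatorname{tr}\big((A_t-\lambda I)\nabla^2F\big)\ge-\frac{\lambda\Lambda|\Pi_t|}{2r_t}.$$

Integrating over $[0,t_0]$ and taking expectations,

$$r_0\,Ef(Z)\le Ef(a_{t_0})+r_0\Lambda\sqrt d\,e^{-p}.$$

The process $\int fh_t$ is a bounded martingale, so Jensen's inequality gives $Ef(a_{t_0})\le Ef(X)$. Finally, $Ef(X)\ge f(0)=0$ and $1/r_0=\sqrt{9e^3p}\le14\sqrt p$. ∎

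**Lemma 2.** $M^2\le C\log\min(d,\kappa)$.

*Proof.* Let $f$ be the gauge (Minkowski functional) of $K_+=\{V\le V(0)+d\}$, and let $\Lambda$ be its Lipschitz constant. Since $K_+\cap(-K_+)\subset K$, we have $M\le2Ef(Z)$.

Where $f>1$, convexity gives $f\le(V-V(0))/d$. By (9), it follows that $f\le2+(V-V(0))/d$ everywhere, and that $Ef(X)\le3$.

Some vector $\xi$ of length $\Lambda$ satisfies $f(x)\ge(\xi\cdot x)_+$ for all $x$, so $\Lambda\le\sqrt{2\pi}\,Ef(Z)$. With $p=\lceil\log(6\sqrt d)\rceil$, the remainder in Lemma 1 is at most $\frac12Ef(Z)$. This proves $M^2\le C\log d$.

If $\kappa<\infty$, then (8) gives $V(x)-V(0)\le\nabla V(0)\cdot x+\kappa|x|^2/2$. Minimizing the right side and using (9), we find $|\nabla V(0)|^2\le2\kappa d$. Hence $K_+$ contains the Euclidean ball of radius $\frac12\sqrt{d/\kappa}$, and $\Lambda\sqrt d\le2\sqrt\kappa$. Lemma 1 with $p=\lceil\log\kappa\rceil$ proves $M^2\le C\log\kappa$. ∎

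### C.3 Collecting curvature in one direction

**Lemma 3.** *For every $u$ with $\|u\|=1$, there is an even kernel $k$ supported in $K$ such that*

$$\operatorname{tr}H_k\le137\,dM^2,\qquad u^TH_ku\ge d/4,\qquad\|g_k\|_*\le9d .$$

The curvature along $u$ may sit entirely in a very steep wall. The proof shows that such a wall cannot add much more to the trace than it adds in the direction $u$. We can then give it a suitably small weight.

*Proof.* From $E|\xi\cdot Z|\le M\|\xi\|_*$ we get $|\xi|\le\sqrt{\pi/2}\,M\|\xi\|_*$. By duality, $\|\xi\|\le\sqrt{\pi/2}\,M|\xi|$. Consequently

$$|\xi|^2\le2M^2\|\xi\|_*^2,\qquad\|\xi\|\le2M^2\|\xi\|_*.\tag{12}$$

Let $x=tu+y$ with $\|y\|\le\frac12$. For $z\in K$, convexity gives $\nabla W(x)\cdot(z-x)\le1$. Taking the supremum over $z$ gives $\|\nabla W\|_*\le1+t\,\partial_uW+\frac12\|\nabla W\|_*$ at $x$. Therefore

$$\|\nabla W(tu+y)\|_*\le2+2|t|\,|\partial_uW(tu+y)|.\tag{13}$$

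*The truncated Gaussian.* Let $\gamma$ be the density of $Z/(4M)$. Let $\rho$ be the probability density proportional to $\gamma(y)(1-2\|y\|)_+$. The normalizing constant is at least $1-2M/(4M)=\frac12$.

We have $\int\|\nabla\gamma\|=4M^2$, and the gradient of $y\mapsto\|y\|$ has dual norm one almost everywhere. So (12) gives

$$\int\|\nabla\rho\|\le2(4M^2+4M^2)=16M^2.$$

By (13) with $t=0$, we have $\|\nabla W\|_*\le2$ on the support of $\rho$. Hence

$$\int\Delta W\,\rho=-\int\nabla W\cdot\nabla\rho\le32M^2,\qquad\int(y\cdot\nabla W)\,\rho\le1.\tag{14}$$

*Spreading along chords.* Let $\nu$ be the image of the measure

$$(1-W(tu+y))_+\,\rho(y)\,dt\,dy$$

under the map $(t,y)\mapsto tu+y$. It is even and supported in $K$.

Fix $y$ with $\|y\|\le\frac12$, and consider the interval $I_y=\{t:W(tu+y)<1\}$. It has length at most $2$ and lies in $[-\frac32,\frac32]$. Along it, $W$ is convex and nonnegative, equals $1$ at both ends, and is at most $\frac12$ at $t=0$. Together with (13), this gives

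$$1\le\int_{I_y}|\partial_uW|\,dt\le2,\qquad\int_{I_y}\|\nabla W\|_*\,dt\le10.\tag{15}$$

Put

$$J=\int\!\!\int_{I_y}(\partial_uW)^2\,dt\,\rho(y)\,dy.$$

This is finite, and $J\ge\frac12$ by (15) and Cauchy–Schwarz. The mass of $\nu$ is at most $2\le4J$. By (15), $\int x\cdot\nabla W\,d\nu\le10\le20J$.

Integration by parts in $t$ gives $\int\partial_{uu}W\,d\nu=J$. Integration by parts in $y$ gives

$$\int\Delta W\,d\nu=\int\!\!\int_{I_y}|\nabla W|^2\rho\,dt\,dy-\int\!\!\int_{I_y}(1-W)\,\nabla W\cdot\nabla\rho\,dt\,dy .$$

By (12) and (13), $|\nabla W|^2\le2M^2(8+18(\partial_uW)^2)$ on these chords. By (15), the second integral is at most $160M^2$ in absolute value. Thus

$$\int\Delta W\,d\nu\le(192+36J)M^2\le420JM^2 .$$

*The mixture.* Define the probability measure

$$k=\frac{\nu}{4J}+\Big(1-\frac{\nu(K)}{4J}\Big)\rho .$$

The bounds above, together with (14) and the convexity of $W$, give

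$$\int\Delta W\,dk\le137M^2,\qquad\int\partial_{uu}W\,dk\ge\tfrac14,\qquad\int x\cdot\nabla W\,dk\le6 .$$

Since $k$ is even, $H_k=d\int\nabla^2W\,dk$, which proves the first two claims. Evenness also gives $\int V\,dk\ge V(0)$ and $\int x\cdot\nabla V\,dk\le6d$. For $z\in K$, convexity and (10) then give

$$g_k\cdot z\le V(z)-\int V\,dk+\int x\cdot\nabla V\,dk\le9d .\qquad∎$$

### C.4 Proof of Theorem 3

For an even kernel, $2KL(q_{\rm EP},q_k)=\Phi(g_k,H_k)$, where

$$\Phi(g,H)=\operatorname{tr}H+g^TH^{-1}g-\log\det H-d .$$

Let $\mathcal C$ be the closure of the set of pairs $(g_k,H_k)$ arising from even, compactly supported kernels. It is convex. The function $\Phi$ is smooth on $\{H\succ0\}$ and has compact sublevel sets, so it has a minimizer $(g,H)$ on $\mathcal C$. It suffices to bound $\Phi(g,H)$, since actual kernels come arbitrarily close to this value.

Put $A=H^{-1}$ and $b=H^{-1}g$. The derivative of $\Phi$ at $(g,H)$ towards any $(g_k,H_k)\in\mathcal C$ is nonnegative. Rearranging this condition gives

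$$\Phi(g,H)\le\operatorname{tr}H_k+2b\cdot g_k-b^TH_kb-\operatorname{tr}(AH_k)+\log\det A.\tag{16}$$

Let $v$ be a top eigenvector of $A$, scaled so that $|v|^2=\lambda_{\max}(A)$. Then $A\succeq vv^T$. Set $N=\max(\|b\|,\|v\|)$, and let $u$ be whichever of $b/N$ and $v/N$ has norm one. For the kernel that Lemma 3 associates with $u$,

$$2b\cdot g_k\le18dN,\qquad b^TH_kb+\operatorname{tr}(AH_k)\ge dN^2/4 .$$

By (10), $|v|\le8dN$. Hence

$$\log\det A\le2d\log(8dN)\le2d\log(8d)+2dN.$$

If $\kappa<\infty$, then (8) also gives $\log\det A\le d\log\kappa$.

Substitute these bounds into (16) and use $20N-N^2/4\le400$. We obtain

$$\Phi(g,H)\le d\,\big(137M^2+400+\min\{2\log(8d),\ \log\kappa\}\big).$$

Lemma 2 completes the proof. ∎

The upper bound in (5) follows from (14) and Lemma 2, since $\int\Delta V\,\rho=d\int\Delta W\,\rho$. That argument does not use the cavity, so it applies to every isotropic density $e^{-V}$ with $V$ convex and $C^2$ on $\mathbb R^d$. The lower bound in (5) is (7), after rescaling.

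## D A single direction can be much worse

**Theorem 4 (Polynomial error in one direction).** *For every $d\ge2$, there are a hybrid and a unit eigenvector $u$ of $\Sigma$ such that every kernel satisfies*

$$u^TH_ku\ge c\sqrt d\;u^T\Sigma^{-1}u .$$

The hybrid lies along a narrow curved valley. Lines parallel to $u$ cross the valley quickly, although the valley as a whole extends far in that direction.

*Proof.* Write $\theta=(x,y)\in\mathbb R\times\mathbb R^n$ with $n=d-1$, and set $\ell=\sqrt n$. Let $\eta(r)=r^2/(2\ell)$ for $r\le\ell$, and $\eta(r)=r-\ell/2$ for $r\ge\ell$. With $t=(|y|-n)_+$, define

$$V_0(x,y)=t+\eta(x-t)+\frac{(x-\ell)_+^2}{2\ell}.$$

The function $t+\eta(x-t)$ is convex in $(x,t)$. It is nondecreasing in $t$ because $\eta'\le1$. Hence $V_0$ is convex. Moreover, $x-t\ge\ell$ implies $x\ge\ell$, so $\partial_{xx}V_0\ge1/\ell$ in the sense of distributions.

Up to a constant factor, the image of $e^{-t}dy$ under $y\mapsto t$ is a measure $\pi$ with a unit atom at $0$ and density $(1+t/n)^{n-1}e^{-t}$ on $t>0$. This density is at most $1$. On $[0,\ell]$ it is at least $e^{-t/n-t^2/(2n)}\ge e^{-3/2}$.

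Under the law proportional to $e^{-V_0}$, the marginal density of $x$ is proportional to

$$f(x)=e^{-(x-\ell)_+^2/(2\ell)}\int e^{-\eta(x-t)}\,\pi(dt).$$

Let $I_-=\int_{-\infty}^0e^{-\eta}$. Then $I_-\ge1$ and $\int_{\mathbb R}e^{-\eta}\le3I_-$, so $f\le4I_-$. Restricting to $x\le t\le\ell$ gives $\int f\ge e^{-3/2}\ell I_-$. The normalized density of $x$ is therefore at most $18/\ell$. A density bounded by $D$ has variance at least $1/(12D^2)$, so $\operatorname{Var}(x)\ge c\ell^2$.

To obtain a hybrid, let $\phi$ be the convolution of $V_0$ with a smooth radial bump of width $\varepsilon$, and take a centered cavity of precision $\varepsilon I$. Both changes increase the energy. They preserve convexity, the bound $\partial_{xx}V\ge1/\ell$ and the symmetry $y\mapsto-y$. By dominated convergence, $\operatorname{Var}(x)\ge c\ell^2/2$ for small $\varepsilon$.

By the symmetry, $u=(1,0)$ is an eigenvector of $\Sigma$, so $u^T\Sigma^{-1}u\le2/(c\ell^2)$. Every kernel has $u^TH_ku\ge1/\ell$, and the claim follows because $\ell=\sqrt{d-1}$. ∎
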